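# ASYMPTOTIC ADMISSIBILITY OF BATCHING: A THRESHOLD AT FOUR MODEL RUNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batching builds a confidence interval from a few runs of an expensive model. With $K$ runs, standard batching is known to be asymptotically optimal among homogeneous unbiased intervals, provided that the outputs have a normal limit with covariance known up to scale. We let each run depend on the data and on earlier outputs. For i.i.d. data, asymptotically linear functionals and every $K\ge4$, we construct an interval with exact asymptotic coverage that strictly improves on standard batching at every model, both in asymptotic expected length and in the limiting probability of covering each local false value. Conversely, for distributions of infinite support and under locally uniform criteria, standard batching is admissible in length among all homogeneous procedures when $K\le3$, and among the nonadaptive ones for every $K$. A second adaptive scheme, asymptotically valid and never longer than batching, reduces the relative excess length over the known-variance interval from order $1/K$ to $o(1/K)$ at each model.

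## 1 INTRODUCTION

Batching gives a confidence interval (CI) for a quantity $\psi(P)$ when each evaluation of $\psi$ is costly. One evaluates $\psi$ on $K$ batches of data and forms a $t$ interval with $K-1$ degrees of freedom. The result is longer than the interval one would use if the variance were known.

He and Lam (2023) show that standard batching is asymptotically uniformly most accurate unbiased among intervals based on equal batches. They also find the optimal intervals for uneven and overlapping batches, and none is shorter. The strongest result we know is in He and Lam (2024): among homogeneous unbiased intervals, the same $t$ interval is asymptotically shortest across batching and resampling designs. In both papers the inputs are selected before any output is seen, and the outputs have a normal limit whose covariance is known up to scale.

A computation budget imposes neither restriction. We therefore ask: *If the $K$ runs can be placed freely, can one improve on standard batching at some model without losing at any other?* We study this for i.i.d. data and asymptotically linear functionals, with the sample size tending to infinity first. A model here is a distribution together with an influence function of finite positive variance. We keep the requirement of homogeneity, meaning that a procedure respects changes in the location and scale of the output.

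We obtain three results.

1. No such improvement in length exists if the procedure is nonadaptive or if $K\le3$ (Theorem 1). The inputs may depend on the data arbitrarily, and we assume neither a normal limit nor unbiasedness. This result concerns distributions of infinite support, with coverage and length measured locally uniformly.
2. For every $K\ge4$, choosing one batch adaptively gives an asymptotically exact, unbiased CI that is strictly more accurate and strictly shorter than standard batching at every model (Theorem 2). It thus improves on the optimal intervals of He and Lam (2023, 2024) by their own criteria.
3. The relative excess length of batching over the known-variance interval is of order $1/K$. It can be reduced to $o(1/K)$ at each model, while staying valid and no longer than batching at all models (Theorem 3).

We now turn to other related work. Schmeiser (1982) and Glynn and Iglehart (1990) study CI length for a fixed number of batches. Leeb and Kabaila (2017) prove admissibility of the $t$ interval in a fixed normal linear model, where the design cannot be changed. Our interval formula is that of the cheap bootstrap (Lam 2022) in its subsampling form (Ohlendorff et al. 2025). Redrawing an allocation according to its covariate imbalance is the rerandomization of Morgan and Rubin (2012), whose non-normal limits are studied by Li et al. (2018). Our lower bound begins with a rotation-invariance argument of the kind that Wimmer et al. (2014) use for worst-case trace estimation. Our large-budget design spends some runs on a chosen subspace, as do Meyer et al. (2021). To our knowledge, two ingredients are new: an identity between coverage and length that rules out nonadaptive gains, and an adaptive weighting whose effects on coverage cancel exactly.

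Section 2 sets up the problem and treats nonadaptive schemes and small budgets. Section 3 constructs the improved interval, Section 4 treats large budgets, and Section 5 concludes. The appendices contain the standard results we use and the proofs of the lemmas.

## 2 OPTIMALITY AMONG NONADAPTIVE SCHEMES AND UNDER SMALL BUDGETS

The data $X_1,\dots,X_n$ are i.i.d. in a Euclidean space, with empirical distribution $\hat P_n$. Fix $K\ge2$ and $\alpha\in(0,1)$, and write
$$m=K-1,\quad t=t_{m;1-\alpha/2},\quad c=t/\sqrt m,\quad G(r)=2\Phi(r)-1,\quad w_K=c\,E\chi_m .$$
Here $\Phi$ is the standard normal distribution function and $\chi_m^2$ is a chi-squared variable. Thus $EG(c\chi_m)=1-\alpha$. All maps below are measurable, and chi-squared variables in a sum are independent.

A *model* is a pair $(P,\varphi)$ with $\int\varphi\,dP=0$ and $0<\sigma^2:=\int\varphi^2dP<\infty$. A sequence of distributions and functionals $(P_n,\psi_n)$ *approaches* this model if it satisfies the following condition.

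**Assumption 1** We have $P_n\ll P$ and $\|dP_n/dP-1\|_\infty\to0$. There are $\varphi_n\to\varphi$ in $L^2(P)$ with $\int\varphi_n\,dP_n=0$ such that, for i.i.d. data from $P_n$,
$$\psi_n(\hat P_{n'})-\psi_n(P_n)=\frac1{n'}\sum_{i=1}^{n'}\varphi_n(X_i)+o_p(n^{-1/2})$$
whenever $n'=n'(n)\le n$ and $\liminf n'/n>0$.

For a constant sequence this is ordinary asymptotic linearity. We allow moving sequences to exclude Hodges-type gains at isolated models.

**Definition 1** A *procedure with budget $K$* evaluates $\psi$ at probability distributions $Q_1,\dots,Q_K$ and returns an interval. Each $Q_b$, and the interval, may depend on the data, on auxiliary randomness and on the outputs already observed. The procedure is *homogeneous* if applying a common increasing affine map to the outputs leaves the $Q_b$ unchanged and transforms the interval by that map. It is *nonadaptive* if the $Q_b$ do not depend on the outputs.

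This extends the homogeneity of He and Lam (2024), without their continuity requirement.

**Definition 2** A procedure with intervals $I_n$ is *valid* at $(P,\varphi)$ if $\liminf_n\mathbb P(\psi_n(P_n)\in I_n)\ge1-\alpha$ along every sequence approaching $(P,\varphi)$. Its *asymptotic expected half length* is
$$\ell(P,\varphi)=\sup\ \sup_{M<\infty}\ \limsup_{n\to\infty}E\min\{\sqrt n\,|I_n|/2,\ M\},$$
where the first supremum is over the same sequences.

The truncation at $M$ is the usual substitute for a uniform integrability assumption.

Standard batching, denoted $CI_B$, is the $t$ interval formed from $K$ disjoint batches of equal size. Its center and half length, on the $\sqrt n$ scale and relative to the true value, converge to $\sigma(Z,c\chi_m)$, where $Z\sim N(0,1)$ is independent of $\chi_m$. So it is valid and has $\ell=\sigma w_K$.

We call standard batching *admissible* in a class if no procedure in the class is valid with $\ell\le\sigma w_K$ at all models of infinite support and has $\ell<\sigma w_K$ at one of them. Some condition on the support is needed. For binary data, two batch estimates and the batch proportions already give a consistent estimate of $\sigma$.

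**Theorem 1** Let $P$ have infinite support. Consider a homogeneous procedure with budget $K$, and suppose that it is nonadaptive or that $K\le3$. If it is valid and has $\ell(P,\varphi)\le\sigma w_K$ at every model $(P,\varphi)$ with this $P$, then $\ell(P,\varphi)=\sigma w_K$ at every such model.

The proof reduces the problem to the following lemma, proved in Appendix B.2. Write $v_*=(1,0,\dots,0)$, and call $N$ *positively homogeneous* if $N(rv)=rN(v)$ for $r>0$.

**Lemma 1** For each $d>m$, let $N_d:\mathbb R^d\to[0,\infty]$ and $W_d:\mathbb R^m\to[0,\infty]$ be random positively homogeneous functions, and let $B_d$ be a random $m\times d$ matrix with orthonormal rows. Suppose that almost surely $N_d(v)=W_d(\sqrt d\,B_dv)$ for Lebesgue-almost every $v$. Suppose also that, uniformly over unit vectors $v$ as $d\to\infty$,
$$EG(N_d(v))\ge1-\alpha-o(1),\qquad E\min\{N_d(v),d\}\le w_K+o(1).\tag{1}$$
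Then for every $\varepsilon>0$ there are $M<\infty$ and, along a subsequence, unit vectors $v_d$ with $|v_d-v_*|\to0$ and $E\min\{N_d(v_d),M\}\ge w_K-\varepsilon$.

*Proof of Theorem 1.* Fix $\varphi$. By homogeneity we may take $\sigma=1$. We show that $\ell(P,\varphi)\ge w_K$.

*Step 1: linear submodels.* Since $L^2(P)$ is infinite-dimensional, for each $d>m$ there are bounded, orthonormal, mean-zero functions $e=(e_1,\dots,e_d)^\top$ with $\|e_1-\varphi\|_{L^2(P)}\le1/d$. For $v\in\mathbb R^d$ and small $u\in\mathbb R^d$, put
$$dP_u=(1+u^\top e)\,dP,\qquad \psi_v(Q)=\int v^\top e\,dQ,$$
so that $\psi_v(P_u)=v^\top u$. Let $N(v)$ be $\sqrt n$ times the half length returned for $\psi_v$.

If $u_n\to0$ and $v_n\to v$ with $|v|=1$, then $(P_{u_n},\psi_{v_n})$ approaches $(P,v^\top e)$. Hence there is an open ball $\mathcal U_d$ about $0$, on which $|u^\top e|\le1/d$, with the following property. For all large $n$, all $u\in\mathcal U_d$ and all unit $v$,
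$$\mathbb P_u(v^\top u\in I_n)\ge1-\alpha-1/d,\qquad E_u\min\{N(v),d\}\le w_K+1/d.\tag{2}$$
Otherwise, compactness of the unit sphere would produce a sequence that violates the hypothesis.

*Step 2: removing the center.* Draw $u$ uniformly from $\mathcal U_d$ and then draw the data from $P_u$. This family has smooth densities bounded away from zero, so it is differentiable in quadratic mean. The sample mean of $e$ is uniformly consistent for $u$. The Fisher information $\mathcal I_u=\int ee^\top(1+u^\top e)^{-1}dP$ is nonsingular, and $\mathcal I_u^{-1}\succeq(1-1/d)I$.

By Theorem 4 in Appendix A and bounded convergence, the posterior of $\sqrt n\,u$ is therefore within total variation distance $\Delta_n$ of a normal law with covariance at least $(1-1/d)I$, where $E\Delta_n\to0$.

Given the data and the auxiliary randomness, the interval returned for $\psi_v$ is fixed. A normal law gives the most mass to an interval of given length when the interval is centered. So for every unit $v$, the posterior coverage probability is at most
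$$G\big(N(v)/\sqrt{1-1/d}\big)+\Delta_n\le G(N(v))+O(1/d)+\Delta_n,$$
where we used concavity of $G$. Choose an increasing sequence $n(d)$ at which (2) holds and $E\Delta_n\le1/d$. Write $N_d$ for $N$ at $n=n(d)$. Averaging (2) over $u$ gives (1).

*Step 3: nonadaptive procedures.* By homogeneity, $N_d(v)$ is a positively homogeneous function of the $m$ differences $D_b^\top v$, where $D_b=\int e\,d(Q_{b+1}-Q_1)$. The $D_b$ do not depend on $v$. Choose $B_d$ by Gram–Schmidt so that its row space contains them.

Lemma 1 now gives $M$ and $v_d$. For each $d$ in the subsequence, some $u_d\in\mathcal U_d$ satisfies $E_{u_d}\min\{N_d(v_d),M\}\ge w_K-\varepsilon$. Use the pair $(P_{u_d},\psi_{v_d})$ from sample size $n(d)$ until the next selected sample size. This sequence approaches $(P,\varphi)$, so $\ell(P,\varphi)\ge w_K-\varepsilon$. Let $\varepsilon\downarrow0$.

*Step 4: budgets $K\le3$.* By homogeneity, $Q_2$ does not depend on the first output. So $K=2$ is covered by Step 3.

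For $K=3$, the input $Q_3$ depends on $v$ only through whether $D_1^\top v$ is positive, negative or zero. Let $s$ be an independent fair sign, take $\operatorname{sgn}0=1$, and put
$$N_d'(v)=N_d\big(s\operatorname{sgn}(D_1^\top v)\,v\big).$$
For fixed $v$, this is an equal mixture of $N_d(v)$ and $N_d(-v)$, so it satisfies (1).

If $D_1\ne0$, then for $v$ outside a hyperplane the argument of $N_d$ has a first difference of sign $s$. If $D_1=0$, that difference is always zero. In either case the third input used by $N_d'(v)$ is the same for almost every $v$. The sign $s\operatorname{sgn}(D_1^\top v)$ is determined by $s$ and $D_1^\top v$, so $N_d'$ has the form required by Lemma 1.

That lemma and the length bound in (2) at $-v_d$ give $E\min\{N_d(v_d),M\}\ge w_K-2\varepsilon-1/d$ for $d\ge M$. We conclude as in Step 3. □

## 3 IMPROVEMENT BY BATCHING WITH ADAPTIVE BATCHES

With $K\ge4$, a homogeneous procedure can use a ratio of two output differences to choose its next input. We show that this suffices for an improvement.

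Put $k=m-2\ge1$. Our scheme is specified by disjoint Borel sets $A_1,\dots,A_J$ and a *weight* $h$. A weight is a bounded, positive, continuous function on $\mathbb R^J\times\mathbb R^{k\times J}$ such that each $h(\tau,\cdot)$ integrates to one under the standard normal law.

A *random half* is the batch $\{X_i:s_i=1\}$, where $s_1,\dots,s_n$ are independent fair signs. An empty batch is replaced by the full sample. Its *imbalance* $x\in\mathbb R^J$ has coordinates
$$n_j^{-1/2}\sum_{i:X_i\in A_j}s_i,\qquad n_j=\#\{i:X_i\in A_j\}.$$
If $n_j=0$, that coordinate is an independent $N(0,1)$ draw. Computing an imbalance needs no model run. The scheme has three steps.

1. Compute $\hat\psi_0=\psi(\hat P_n)$. Compute $\hat\psi_1,\hat\psi_2$ on two independent random halves, with imbalances $x_1,x_2$. Writing $y_b=\sqrt n(\hat\psi_b-\hat\psi_0)$, set
$$T=\frac{y_2x_1-y_1x_2}{\sqrt{y_1^2+y_2^2}},$$
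with $T=0$ if the denominator vanishes.
2. Propose $k$ independent random halves, and let $\mathbf x$ be the matrix whose rows are their imbalances $x_3,\dots,x_m$. Accept with probability $h(T,\mathbf x)/\sup h$, and otherwise propose again.
3. Compute $\hat\psi_3,\dots,\hat\psi_m$ on the accepted batches and return
$$\hat\psi_0\pm t\Big(\frac1m\sum_{b=1}^m(\hat\psi_b-\hat\psi_0)^2\Big)^{1/2}.$$

The scheme is homogeneous and uses exactly $K$ runs. Its limit depends on the vector $a$ with coordinates
$$a_j=\frac{\int_{A_j}\varphi\,dP}{\sigma\sqrt{P(A_j)}},$$
where $a_j=0$ if $P(A_j)=0$. Bessel's inequality gives $|a|\le1$.

**Lemma 2** Under Assumption 1,
$$\Big(\sqrt n\big(\hat\psi_0-\psi_n(P_n)\big),\ \sum_{b=1}^my_b^2\Big)\Rightarrow(\sigma Z,\sigma^2S),\qquad S=\chi_2^2+\big|\mathbf xa+\sqrt{1-|a|^2}\,g\big|^2 .$$
In the limit, $Z\sim N(0,1)$, $\chi^2_2$, $g\sim N(0,I_k)$ and the pair $(T,\mathbf x)$ are independent. Moreover $T\sim N(0,I-aa^\top)$, and given $T$, the matrix $\mathbf x$ has density $h(T,\cdot)$ with respect to the standard normal law.

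The proof is in Appendix B.3. Put $F_\delta(r)=\Phi(\delta+r)-\Phi(\delta-r)$, so that $F_0=G$. The lemma gives
$$\lim_n\mathbb P\big(\psi_n(P_n)+\delta/\sqrt n\in I_n\big)=EF_{\delta/\sigma}(c\sqrt S),\qquad \ell(P,\varphi)=\sigma E[c\sqrt S].\tag{3}$$
The same formulas hold for $CI_B$ with $S=\chi_m^2$.

We now choose the sets and the weight. Take $J=1$. Enumerate a countable algebra that generates the Borel sets, and let $A_1$ be its $i$-th member with probability $2^{-i}$, independently of everything else. For $\beta\in\{1/2,3/4\}$ define
$$r_\beta(x)=\frac{1}{\sqrt{1-\beta}}\exp\Big(-\frac{\beta x^2}{2(1-\beta)}\Big),$$
$$\hat D_\beta(\tau)=1-\alpha-EG\Big(c\sqrt{\chi_{m-1}^2+\big(\sqrt\beta\,\tau+\sqrt{1-\beta}\,Z\big)^2}\Big),$$
where $Z$ is an independent standard normal. The function $r_\beta$ is the density of $N(0,1-\beta)$ relative to $N(0,1)$. Set
$$h(\tau,\mathbf x)=1+\tfrac14\Big[\hat D_{3/4}(\tau)\big(r_{1/2}(x_m)-1\big)-\hat D_{1/2}(\tau)\big(r_{3/4}(x_m)-1\big)\Big].\tag{4}$$

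Since $|\hat D_\beta|\le1$ and $|r_\beta-1|\le1$, this is a weight with values in $[1/2,3/2]$. Only the last batch is affected, and at most three proposals are needed on average. Call the resulting interval $CI_A$.

**Theorem 2** Let $K\ge4$ and $\alpha\in(0,1)$. For every model $(P,\varphi)$ and every sequence satisfying Assumption 1, the following hold.

(i) $\lim_n\mathbb P(\psi_n(P_n)\in CI_A)=1-\alpha$.

(ii) For every $\delta\ne0$,
$$\lim_n\mathbb P\big(\psi_n(P_n)+\delta/\sqrt n\in CI_A\big)<\lim_n\mathbb P\big(\psi_n(P_n)+\delta/\sqrt n\in CI_B\big)<1-\alpha .$$

(iii) The asymptotic expected half length of $CI_A$ is strictly less than $\sigma w_K$.

*Proof.* Condition on $A_1$. For a function $F$ and $z\in[0,1)$, let
$$D_F(z)=EF(c\chi_m)-EF\Big(c\sqrt{\chi^2_{m-1}+(1-z)\chi_1^2}\Big).\tag{5}$$
Note that $D_G(z)>0$ for $z>0$.

In the limit of Lemma 2 we have $T\sim N(0,1-a^2)$. Hence $\sqrt\beta\,T+\sqrt{1-\beta}\,Z\sim N(0,1-\beta a^2)$, and
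$$E\hat D_\beta(T)=D_G(\beta a^2).$$
Likewise, if $x_m\sim N(0,1-\beta)$, then the last coordinate of $\mathbf xa+\sqrt{1-a^2}\,g$ is $N(0,1-\beta a^2)$. So for standard normal $\mathbf x$,
$$E\big[(r_\beta(x_m)-1)F(c\sqrt S)\big]=-D_F(\beta a^2).$$
Put $z_1=a^2/2$ and $z_2=3a^2/4$. Inserting (4) into Lemma 2 gives
$$EF(c\sqrt S)-EF(c\chi_m)=\tfrac14\big[D_G(z_1)D_F(z_2)-D_G(z_2)D_F(z_1)\big].\tag{6}$$
For $F=G$ the right side vanishes for every $a$. This proves (i).

Now take $F=F_\delta$ with $\delta\ne0$, or $F(r)=r$. The ratio $F'(r)/G'(r)$ is respectively
$$e^{-\delta^2/2}\cosh(\delta r)\qquad\text{or}\qquad\sqrt{\pi/2}\;e^{r^2/2}.$$
Both are positive and strictly increasing on $[0,\infty)$. By Lemma 4 in Appendix B.4, $D_F/D_G$ is strictly decreasing on $(0,1)$. So (6) is negative when $a\ne0$, and it is zero when $a=0$.

The signed measure $\varphi\,dP$ is nonzero, so it cannot vanish on a generating algebra. Thus $a\ne0$ with positive probability over the choice of $A_1$. Averaging (6) and using (3) proves (iii) and the first inequality in (ii). The second holds because $F_\delta<G$ on $(0,\infty)$. □

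The statistic $T$ is what makes the construction work. In the limit it is independent of the first two output differences, yet it is informative about the unknown $a$. It supplies unbiased estimates of the coverage lost by two ways of balancing the last batch. The weight (4) multiplies each way by the estimated loss of the other, so the coverage effects cancel while the length effects do not.

Theorems 1 and 2 together answer our question.

**Corollary 1** For $K\ge2$, standard batching is admissible among homogeneous procedures with budget $K$, in the sense of Section 2, if and only if $K\le3$. Among nonadaptive homogeneous procedures it is admissible for every $K\ge2$.

## 4 EXTENSIONS TO LARGE BUDGETS

Let $q=\Phi^{-1}(1-\alpha/2)$, so that the known-variance interval has half length $\sigma q$ on our scale. The standard expansions $t=q+(q^3+q)/(4m)+O(m^{-2})$ and $E\chi_m/\sqrt m=1-1/(4m)+O(m^{-2})$ give
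$$w_K=q+\frac{q^3}{4m}+O(m^{-2}).\tag{7}$$
Adaptive batches can remove the entire leading term of this excess.

**Theorem 3** Fix $\alpha\in(0,1)$. There are homogeneous procedures with budgets $K=4,5,\dots$, each valid at every model, whose asymptotic expected half lengths satisfy $\sigma q\le\ell_K(P,\varphi)\le\sigma w_K$ at every model. At each fixed model,
$$\lim_{K\to\infty}\frac{\ell_K(P,\varphi)-\sigma q}{\sigma w_K-\sigma q}=0 .$$

*Proof.* *Step 1: the design.* Fix a finite partition $A_1,\dots,A_J$ and $\eta\in(0,1)$. Define
$$f(\tau)=\frac1\eta\sum_{j=1}^J\big(e^\eta\cos(\sqrt{2\eta}\,\tau_j)-1\big),\qquad \kappa=(1-\eta)e^{-2\eta}\,\frac{1+q^2}2 .$$
Let $k>\max\{J,\kappa\sup|f|\}$. Given $T=\tau$, let $\mathbf x$ have independent normal entries of variance $\eta$. The entries $(j,j)$ have mean $\sqrt{(1-\eta)(k-\kappa f(\tau))}$, and the others have mean zero. The density $h$ of this law relative to the standard normal law is bounded because $\eta<1$ and the means are bounded. So $h$ is a weight, and we use it in the scheme of Section 3.

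If $a=0$, then $S=\chi^2_m$ and the scheme performs as $CI_B$ does. Suppose that $a\ne0$, and put $z=(1-\eta)|a|^2$. Since $T_j\sim N(0,1-a_j^2)$,
$$Ef(T)=\sum_j\eta^{-1}(e^{\eta a_j^2}-1)\in\big[\,|a|^2,\ e^\eta|a|^2\,\big].$$
Therefore
$$\rho:=\frac{\kappa Ef(T)}z\quad\text{satisfies}\quad e^{-2\eta}\,\frac{1+q^2}2\le\rho\le e^{-\eta}\,\frac{1+q^2}2.\tag{8}$$

*Step 2: a uniform expansion.* In this step, constants and error terms may depend on $J,\eta,\alpha$ but are uniform in $a\ne0$.

Given $T$, the vector $\mathbf xa+\sqrt{1-|a|^2}\,g$ is normal with covariance $(1-z)I$, and its mean has squared norm $z(k-\kappa f(T))$. For $\lambda>0$, put $p=2\lambda/(m+2\lambda)$ and $v=pz$. Formula (11) in Appendix A.3 gives $Ee^{-\lambda S/m}=(1-p)^{m/2}(1+R(\lambda))$, where
$$1+R(\lambda)=\exp\Big\{-\frac k2\Big[\frac v{1-v}+\log(1-v)\Big]\Big\}\;E\exp\Big\{\frac{\kappa f(T)\,v}{2(1-v)}\Big\}.$$

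We have $v\le1-\eta$ and $v\le2\lambda z/m$. The square bracket is nonnegative and equals $v^2/2+O(v^3)$. Since $f$ is bounded, the last expectation equals $1+\rho zv/2+O(v^2)$. It follows that
$$|R(\lambda)|\le Cz^2(\lambda+\lambda^2)/m\quad\text{for all }\lambda>0,$$
and that, as $m\to\infty$,
$$mR(\lambda)/z^2=\rho\lambda-\lambda^2+o(1)\quad\text{uniformly for bounded }\lambda .$$

For $m\ge4$ we have $(1-p)^{m/2}\le(1+\lambda/2)^{-2}$, so $(1-p)^{m/2}(\lambda+\lambda^2)\le4\min\{\lambda,1\}$. Let $F(u)=\int(1-e^{-\lambda u})\Lambda(d\lambda)$, where $\Lambda$ is a positive measure with $\int\min\{\lambda,1\}\,d\Lambda<\infty$. Dominated convergence gives
$$EF(S/m)-EF(\chi_m^2/m)=-\int(1-p)^{m/2}R\,d\Lambda=\frac{z^2}m\big[-F''(1)-\rho F'(1)+o(1)\big].$$

By (10), this applies to $F(u)=\sqrt u$. It also applies to $F(u)=G(t\sqrt u)$, although $t$ varies with $m$. In that case we integrate over $\theta$ in (10), and $\lambda=t^2/(2\sin^2\theta)$ converges for each $\theta$ because $t\to q$. We obtain
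$$EG(c\sqrt S)-(1-\alpha)=\frac{z^2}m\Big[q\,\Phi'(q)\Big(\frac{1+q^2}2-\rho\Big)+o(1)\Big],$$
$$E[c\sqrt S]-w_K=\frac{qz^2}{4m}\big[1-2\rho+o(1)\big].$$

By (8), the first expression is positive for all large $K$. Also by (8), $1-2\rho\to-q^2$ as $\eta\downarrow0$, uniformly in $a$. Given $\varepsilon\in(0,1)$, we may thus choose $\eta$ and then $K_0$ so that for all $K\ge K_0$ and all models, the scheme is valid and
$$\frac{\ell_K(P,\varphi)}\sigma\le w_K-(1-\varepsilon)|a|^4\frac{q^3}{4m}.\tag{9}$$

*Step 3: refining the partition.* Take nested finite partitions $\mathcal A_i$ that generate the Borel sets. Let $K_i$ be strictly increasing thresholds for Step 2 with $\mathcal A_i$ and $\varepsilon=1/(i+1)$. Use the $i$-th scheme for $K_i\le K<K_{i+1}$, and use $h\equiv1$ for $K<K_1$.

At a fixed model, $|a|^2=\sigma^{-2}E[E(\varphi\mid\mathcal A_i)^2]\to1$ by martingale convergence. Then (7) and (9) give $\ell_K\le\sigma q+o(1/K)$. Finally, Jensen's inequality gives $G(\ell_K/\sigma)\ge EG(c\sqrt S)\ge1-\alpha$, so $\ell_K\ge\sigma q$. □

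## 5 CONCLUSION AND DISCUSSION

We determined when standard batching is asymptotically admissible among homogeneous procedures with a given budget, for i.i.d. data of infinite support. Dependence of the inputs on the data is not enough to improve on it. Dependence on earlier outputs is enough from four runs onward, and the improvement then holds at every model with exact asymptotic coverage.

The gain in Theorem 2 depends on the model and may be small. The intervals of Theorem 3 may be conservative, and we do not claim that their convergence in $K$ is uniform over models. Theorem 1 concerns expected length under the locally uniform criteria of Definition 2. We have not studied finite-sample performance or dependent data. The largest gain possible at a fixed $K\ge4$ remains open.

## A REVIEW OF SOME USEFUL RESULTS

### A.1 The Bernstein–von Mises Theorem

**Theorem 4** (van der Vaart 1998, Theorem 10.1) Let a parametric family $(P_u)$ be differentiable in quadratic mean at $u_0$, with nonsingular information $\mathcal I_{u_0}$. Suppose that for each $\varepsilon>0$ there are uniformly consistent tests of $u_0$ against $|u-u_0|\ge\varepsilon$. Suppose that the prior has a density near $u_0$ that is continuous and positive at $u_0$. Then the total variation distance between the posterior of $\sqrt n(u-u_0)$ and a normal law with data-dependent mean and covariance $\mathcal I_{u_0}^{-1}$ tends to zero in $P_{u_0}$-probability.

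### A.2 Likelihood Ratio Order Under Convolution

Write $U\le_{lr}U'$ if the ratio of the density of $U'$ to that of $U$ is nondecreasing. This implies that $U'$ is stochastically larger. The following is a case of the composition formula for totally positive kernels (Karlin 1968).

**Theorem 5** If $U\le_{lr}U'$, and $V$ is independent of both and has a log-concave density, then $U+V\le_{lr}U'+V$.

### A.3 Laplace Representations

For $u\ge0$ and $b>0$,
$$\sqrt u=\int_0^\infty(1-e^{-\lambda u})\frac{d\lambda}{2\sqrt\pi\,\lambda^{3/2}},\qquad G(b\sqrt u)=\frac2\pi\int_0^{\pi/2}\big(1-e^{-b^2u/(2\sin^2\theta)}\big)\,d\theta.\tag{10}$$
The second identity is the formula of Craig (1991). For $Y\sim N(\sqrt z\,x,(1-z)I_j)$ and $p=2\lambda/(1+2\lambda)$, Gaussian integration gives
$$Ee^{-\lambda|Y|^2}=(1-p)^{j/2}(1-pz)^{-j/2}\exp\Big(-\frac{|x|^2pz}{2(1-pz)}\Big).\tag{11}$$

## B MATH DETAILS

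### B.1 An Identity Between Coverage and Length

**Lemma 3** Let $\xi$ be a random vector in $\mathbb R^m$, let $g\sim N(0,I_m)$ be independent of it, and put $Y_z=\sqrt z\,\xi+\sqrt{1-z}\,g$. Suppose that $EG(c|Y_z|)\ge1-\alpha$ and $cE|Y_z|\le w_K$ for all $z\in(0,1)$. Then $cE|Y_z|=w_K$ for all $z\in(0,1)$.

*Proof.* The hypothesis implies $E|\xi|<\infty$. Define
$$L(z)=E|Y_z|-E|g|\le0,\qquad C(z)=EG(c|Y_z|)-(1-\alpha)\ge0,$$
$$H(v,x)=1-(1-v)^{-m/2}\exp\Big(-\frac{|x|^2v}{2(1-v)}\Big).$$
By (11), $Ee^{-\lambda|g|^2}-Ee^{-\lambda|Y_z|^2}=(1-p)^{m/2}EH(pz,\xi)$. Integrating this as in (10) and changing variables to $p$ gives
$$L(z)=\int EH(pz,\xi)\,\mu(dp),\qquad C(z)=\int EH(pz,\xi)\,\nu(dp).$$
Here $\mu$ and $\nu$ are positive measures on $(0,1)$. The density of $\mu$ is proportional to $p^{-3/2}(1-p)^{(m-1)/2}$. The measure $\nu$ is finite, and it charges every interval $(1-\varepsilon,1)$ because $c^2/(2\sin^2\theta)$ is unbounded.

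Fix $z<1$. For $v\le z$, the quantity $|H(v,x)|$ is at most a constant times $\min\{1,v(1+|x|^2)\}$. Also,
$$\int_0^1\min\{1,p(1+|x|^2)\}\,p^{-3/2}dp\le4\sqrt{1+|x|^2}.$$
Since $E|\xi|<\infty$, Fubini's theorem applies and gives
$$\int L(p'z)\,\nu(dp')=\iint EH(pp'z,\xi)\,\mu(dp)\,\nu(dp')=\int C(pz)\,\mu(dp).$$
The left side is nonpositive and the right side is nonnegative, so both vanish. Hence $L(p'z)=0$ for $\nu$-almost every $p'$. Letting $p'\uparrow1$ through such values and using continuity gives $L(z)=0$. □

### B.2 Proof of Lemma 1

Let $V_d\ne0$ be independent of $(N_d,W_d,B_d)$, with $|V_d|\to1$ in probability. Write $N_d(V_d)=|V_d|\,N_d(V_d/|V_d|)$ and apply (1). Every weak limit point $N$ of $N_d(V_d)$ in $[0,\infty]$ then satisfies
$$EG(N)\ge1-\alpha,\qquad EN\le w_K.\tag{12}$$
Below, $\gamma_d\sim N(0,I_d/d)$ and $\zeta\sim N(0,1)$ are independent of each other and of everything else. We write $\xi_d=\sqrt d\,B_dv_*$ and $y=\sqrt d\,B_dV_d$. Each $V_d$ that we use has a density, so $N_d(V_d)=W_d(y)$ almost surely.

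*Step 1: the form of $W_d$.* Let $0\le\tau_d\to0$ and $V_d=\gamma_d+\tau_d\zeta v_*$. Given $(W_d,B_d)$, we have $y\sim N(0,\Gamma_d)$ with $\Gamma_d=I+\tau_d^2\xi_d\xi_d^\top$. The radius $R=|\Gamma_d^{-1/2}y|$ has the $\chi_m$ law and is independent of $U_d=W_d(y/R)$. Moreover $W_d(y)=RU_d$.

Put $\bar G(u)=EG(u\chi_m)$. By (12), every weak limit point $U$ of $U_d$ satisfies $EU\le c$ and $E\bar G(U)\ge\bar G(c)$. The function $\bar G$ is strictly increasing and strictly concave, so Jensen's inequality forces $U=c$. Therefore
$$W_d(y)-c\,|\Gamma_d^{-1/2}y|\to0\quad\text{in probability.}\tag{13}$$

*Step 2: tightness of $\xi_d$.* Suppose that $(\xi_d)$ is not tight. Along a subsequence there are then $\tau_d\to0$ with $\mathbb P(\tau_d|\xi_d|\ge1)$ bounded away from zero. Apply (13) with $\tau_d$ and with $2\tau_d$, and call the two covariance matrices $\Gamma_d$ and $\Gamma_d'$.

The $N(0,\Gamma_d)$ density is at most twice the $N(0,\Gamma_d')$ density. So both versions of (13) hold when $y\sim N(0,\Gamma_d)$. Both norms are at most $R$, and hence
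$$|\Gamma_d^{-1/2}y|^2-|(\Gamma_d')^{-1/2}y|^2\to0\quad\text{in probability.}$$
Given $B_d$, this difference has the law of $\frac{3b}{1+4b}\chi_1^2$, where $b=\tau_d^2|\xi_d|^2$. The factor is at least $3/5$ when $b\ge1$, which is a contradiction.

*Step 3: moving toward $v_*$.* Pass to a subsequence with $\xi_d\Rightarrow\xi$. Fix $z\in(0,1)$ and take $V_d=\sqrt z\,v_*+\sqrt{1-z}\,\gamma_d$. Conditionally, $y\sim N(\sqrt z\,\xi_d,(1-z)I)$. Its density is at most $(1-z)^{-m/2}e^{|\xi_d|^2/2}$ times the standard normal density.

Tightness and (13) with $\tau_d=0$ therefore give $N_d(V_d)\Rightarrow c|Y_z|$, with $Y_z$ as in Lemma 3. By (12) and that lemma, $cE|Y_z|=w_K$ for all $z\in(0,1)$.

Since $|Y_z|\le|\xi|+|g|$ and the right side is integrable, a single $M$ satisfies $E\min\{c|Y_z|,M\}>w_K-\varepsilon/2$ for all $z$. With probability tending to one, $V_d/|V_d|$ lies within $2\sqrt{1-z}$ of $v_*$. So for all large $d$ in the subsequence, some unit vector $v$ within that distance has $E\min\{N_d(v),M\}\ge w_K-\varepsilon$. Letting $z\uparrow1$ slowly with $d$ completes the proof. □

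### B.3 Proof of Lemma 2

Let $E_0$ refer to the scheme that always accepts the first proposal, and let $s_{bi}$ be the signs of batch $b$. Given its signs, each batch is an i.i.d. sample. Its size lies within $n^{2/3}$ of $n/2$ with probability tending to one. Assumption 1 holds along every sequence of such sizes, and hence uniformly over them. Thus, for this scheme,
$$\sqrt n\big(\hat\psi_0-\psi_n(P_n)\big)=\frac1{\sqrt n}\sum_i\varphi_n(X_i)+o_p(1),\qquad y_b=\frac1{\sqrt n}\sum_is_{bi}\varphi_n(X_i)+o_p(1).$$

The Lindeberg condition holds because $\varphi_n\to\varphi$ in $L^2(P)$ and $dP_n/dP\to1$ uniformly. Also $n_j/n\to P(A_j)$ in probability. So the first quantity and the pairs $(x_b,y_b/\sigma)$ converge jointly to $\sigma Z$ and pairs $(x_b,\tilde y_b)$, all mutually independent and normal. Each pair has $x_b\sim N(0,I)$, $\tilde y_b\sim N(0,1)$ and $\operatorname{Cov}(x_b,\tilde y_b)=a$.

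In this limit, write $x_b=a\tilde y_b+\zeta_b$ for $b=1,2$. The $\zeta_b\sim N(0,I-aa^\top)$ are independent of each other and of the $\tilde y_b$. By continuous mapping, $T$ converges jointly to
$$\frac{\tilde y_2\zeta_1-\tilde y_1\zeta_2}{\sqrt{\tilde y_1^2+\tilde y_2^2}}.$$
This vector has law $N(0,I-aa^\top)$ and is independent of $Z$, of $(\tilde y_1,\tilde y_2)$ and of the later pairs. For $b\ge3$ we may write $\tilde y_b=a^\top x_b+\sqrt{1-|a|^2}\,g_b$ with independent standard normals $g_b$.

Now consider the actual scheme. Given the data and the first two halves, the accepted proposal has density $h(T,\mathbf x)/\bar h_n$ relative to a single proposal. Here $\bar h_n$ is the conditional $E_0$-mean of $h(T,\mathbf x)$.

For each $j$, either $n_j\to\infty$ in probability or $n_j=0$ almost surely. So the conditional law of a proposed $\mathbf x$ converges weakly, in probability, to the standard normal law. The function $h$ is bounded and uniformly continuous on compact sets, and $T$ is tight. Hence $E_0|\bar h_n-1|\to0$.

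For any statistic $\Xi$ bounded by one,
$$\big|E\,\Xi-E_0[\Xi\,h(T,\mathbf x)]\big|\le E_0|\bar h_n-1|\to0 .$$
The actual limit law is therefore the law above reweighted by $h(T,\mathbf x)$. Each $h(\tau,\cdot)$ integrates to one, so only the conditional law of $\mathbf x$ given $T$ changes. □

### B.4 A Lemma on Monotone Ratios

**Lemma 4** Let $m\ge3$. Suppose that $F$ has a bounded continuous derivative on $[0,\infty)$ and that $F'/G'$ is positive and strictly increasing. Then $D_F/D_G$, with $D_F$ as in (5), is strictly decreasing on $(0,1)$.

*Proof.* Put $\tilde F(u)=F(c\sqrt u)$ and $\tilde G(u)=G(c\sqrt u)$. We may differentiate (5) under the expectation, because $\tilde F'(u)=O(u^{-1/2})$ and $E\chi_{m-1}^{-1}<\infty$. Multiplying the $\chi^2_1$ density by its argument gives the $\chi_3^2$ density. Hence
$$D_F'(z)=E\tilde F'\big(\chi^2_{m-1}+(1-z)\chi_3^2\big).$$

Let $p_z$ be the density of the sum on the right. The variable $(1-z)\chi^2_3$ decreases in likelihood ratio order as $z$ increases. The $\chi^2_{m-1}$ density is log-concave since $m\ge3$. By Theorem 5, the $p_z$ also decrease in that order, and so do the probability densities proportional to $\tilde G'p_z$. These densities are distinct for distinct $z$.

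The ratio $D_F'(z)/D_G'(z)$ is the mean of the strictly increasing function $\tilde F'/\tilde G'$ under the density proportional to $\tilde G'p_z$. So it is strictly decreasing in $z$. Finally, $D_F(0)=D_G(0)=0$, so $D_F(z)/D_G(z)$ is the average of this ratio over $(0,z)$ with the positive weight $D_G'$. It is therefore strictly decreasing as well. □

## REFERENCES

Craig, J. W. 1991. "A New, Simple and Exact Result for Calculating the Probability of Error for Two-Dimensional Signal Constellations". In *Proceedings of IEEE MILCOM 1991*, 571–575.

Glynn, P. W., and D. L. Iglehart. 1990. "Simulation Output Analysis Using Standardized Time Series". *Mathematics of Operations Research* 15(1):1–16.

He, S., and H. Lam. 2023. "Optimal Batching under Computation Budget". In *Proceedings of the 2023 Winter Simulation Conference*.

He, S., and H. Lam. 2024. "Statistically Optimal Uncertainty Quantification for Expensive Black-Box Models". *arXiv:2408.05887*.

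Karlin, S. 1968. *Total Positivity*, Volume I. Stanford, CA: Stanford University Press.

Lam, H. 2022. "A Cheap Bootstrap Method for Fast Inference". *arXiv:2202.00090*.

Leeb, H., and P. Kabaila. 2017. "Admissibility of the Usual Confidence Set for the Mean of a Univariate or Bivariate Normal Population: The Unknown Variance Case". *Journal of the Royal Statistical Society, Series B* 79:801–813.

Li, X., P. Ding, and D. B. Rubin. 2018. "Asymptotic Theory of Rerandomization in Treatment-Control Experiments". *Proceedings of the National Academy of Sciences* 115(37):9157–9162.

Meyer, R. A., C. Musco, C. Musco, and D. P. Woodruff. 2021. "Hutch++: Optimal Stochastic Trace Estimation". In *Symposium on Simplicity in Algorithms*, 142–155.

Morgan, K. L., and D. B. Rubin. 2012. "Rerandomization to Improve Covariate Balance in Experiments". *The Annals of Statistics* 40(2):1263–1282.

Ohlendorff, J. S., A. Munch, K. K. Sørensen, and T. A. Gerds. 2025. "Cheap Subsampling Bootstrap Confidence Intervals with Applications to Longitudinal Causal Inference". *arXiv:2501.10289*, revised 2026.

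Schmeiser, B. 1982. "Batch Size Effects in the Analysis of Simulation Output". *Operations Research* 30(3):556–568.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wimmer, K., Y. Wu, and P. Zhang. 2014. "Optimal Query Complexity for Estimating the Trace of a Matrix". *arXiv:1405.7112*.
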